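\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ru}{\rho_{\mathrm{u}}}
\newcommand{\Ku}{K_{\mathrm{u}}}
\allowdisplaybreaks

\title{Sharp Generalization Exponents of GAN\\ with a Random Feature Discriminator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

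\begin{abstract}
Yang and E introduced a model of the generative adversarial network (GAN) in which a density is trained against a random feature discriminator.
They stated that early stopping gives a $W_2$ error of order $n^{-1/6}$ under two-time-scale training and $n^{-1/8}$ under one-time-scale training.
We prove that the optimal dimension-independent exponents are $1/8$ and $1/12$, and more generally $1/(4q)$ and $1/(6q)$ in $W_q$.
Thus the model does avoid the curse of dimensionality, but the stated rates fail even if an oracle chooses the stopping time.
We also find the exponent when the ratio of the learning rates grows with $n$: the gap between the two training rules persists until this ratio reaches $n^{1/2}$.
Finally, we show that one-time-scale training does not converge weakly to the empirical distribution.
\end{abstract}
\textbf{Keywords:} generalization error, lower bound, early stopping, time scale separation, Wasserstein metric.

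\section{Introduction}

A generative model receives $n$ samples of a distribution $P_*$ on $[0,1]^d$ and has to return a distribution close to $P_*$.
In high dimensions the empirical distribution $P_*^{(n)}$ is a poor answer, with Wasserstein error of order $n^{-1/d}$.
It is nevertheless the minimizer of the training loss of GAN \cite{goodfellow}, so any better rate has to come from the training process.

Yang and E \cite{YE} proposed a model in which this can be studied, called adversarial density estimation.
The generator is an unparametrized density and the discriminator is a ReLU random feature function.
Their main results state that early stopping achieves
\begin{equation*}
W_2(P_*,P)=O(n^{-\alpha})
\end{equation*}
in every dimension, with $\alpha=1/6$ for two-time-scale training and $\alpha=1/8$ for one-time-scale training.
We ask for the best possible $\alpha$, and whether the two training rules really differ.
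Three issues stand in the way.

\begin{enumerate}
\item The upper bounds:

They rely on the inequality $W_2(p,p')\le\sqrt d\,\|p-p'\|_{L^2}$ \cite[Lemma 10]{YE}, which is false.
Moving mass $\ep$ between two separated bumps changes the density by $O(\ep)$ and costs $\sqrt\ep$ in $W_2$ (see \cite[Theorem 9]{NWB}).
This does not settle whether the rates are true, because other steps of the proofs have room to spare.

\item The lower bounds:

The known minimax bounds only give $\alpha\le1/6$, which is consistent with both stated rates.
They also apply to all estimators alike, so they cannot separate two training rules.

\item Oscillation:

Under one-time-scale training, every eigenmode of the error oscillates.
A lower bound has to rule out stopping times at which nearly all the relevant modes cross zero together.
\end{enumerate}

We determine the exponents for every metric $W_q$ with $1\le q<\infty$.
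In the table, $c$ is the weight of the $L^2$ penalty on the discriminator.
\begin{center}
\begin{tabular}{l|c|c|c}
Training rule & $W_2$, stated in \cite{YE} & $W_2$, optimal & $W_q$, optimal\\ \hline
Two time scales & $1/6$ & $1/8$ & $1/(4q)$\\
One time scale, $c$ fixed & $1/8$ & $1/12$ & $1/(6q)$\\
One time scale, $c\asymp n^\gamma$, $0\le\gamma<1/4$ & -- & $(1+2\gamma)/12$ & $(1+2\gamma)/(6q)$
\end{tabular}
\end{center}
The lower bounds hold with high probability along the whole trajectory, so they cover stopping rules that know both the samples and the target.
The initialization is the uniform density.
The discriminator is the example given in \cite{YE}, or an arbitrarily small perturbation of it.

Section \ref{sec:setting} recalls the model.
Sections \ref{sec:two} and \ref{sec:one} give the matching bounds for the two training rules.
Section \ref{sec:mem} shows that the memorization result for one-time-scale training fails as well.
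The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:discussion} lists what remains open.

\subsection{Related work}

\begin{itemize}
\item Minimax rates:

Estimation of smooth densities in adversarial and Wasserstein losses is studied in \cite{liang,singh,NWB}.
For smoothness $s$ and $d\ge s+2q$, Niles-Weed and Berthet \cite[Theorems 3 and 5]{NWB} prove the $W_q$ lower bounds $n^{-(1+s)/(d+2s)}$ and $n^{-(1+s/q)/(d+s)}$.
The second one exploits regions of low density, as ours do.
Here $s=(d+3)/2$ by \cite{LMX}, and letting $d\to\infty$ gives $\alpha\le\min(\frac14,\frac1{3q})$.
To our knowledge this was the best available limitation on the model.
Our lower bounds are strictly stronger, except for two-time-scale training with $q=1$, where the exponents agree.

\item Early stopping:

Our upper bounds are the usual bias-variance calculation for spectral filters \cite{yao,bauer}, together with the training error estimates of \cite{YE}.
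We include them to show that the lower bounds are sharp.
See \cite{yang} for a survey of early stopping in distribution learning.

\item Time scale separation:

The effect of the learning rate ratio on convergence is analyzed in \cite{heusel,fiez,li}, and for kernel discriminators in \cite{becker}.
In particular, a finite ratio suffices for local convergence to a strict local minmax point \cite{fiez}.
Stability arguments suggest that simultaneous training can generalize better than training with an optimal discriminator \cite{farnia,ozdaglar}.
In the present model the order is reversed.

\item Techniques:

The description of ReLU networks by the Radon transform is standard, see e.g.\ \cite{ongie}.
To exclude lucky stopping times, we adapt the Wegner estimate for random Schr\"odinger operators \cite{wegner}, in the spectral shift form of \cite{CHN}.
The proof of Theorem \ref{thm:mem} follows the transplantation argument for eigenfunction expansions \cite{KST}.
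\end{itemize}

\section{Problem Setting}
\label{sec:setting}

Let $\Omega=[0,1]^d$, let $\Delta\subset L^2(\Omega)$ be the set of probability densities, and let $\Pi_\Delta$ be the $L^2$ projection onto $\Delta$.
It has the form $\Pi_\Delta(p)=(p-\tau)_+$, where the constant $\tau$ makes the mass equal to one.
We identify densities with measures and write $\mu(u)=\int u\,d\mu$.
The samples $x_1,\dots,x_n$ are i.i.d.\ with density $p_*\in\Delta$.

The constants in $\lesssim,\gtrsim,\asymp$ may depend on $d$ and on the fixed parameters of the model, but not on $n$ or $t$.
``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Function representation}

For $v=(w,b)\in\R^{d+1}$, let $\sigma_v(x)=\max(w\cdot x+b,0)$.
A parameter distribution $\rho_0$ is \emph{admissible} if its support lies in $\{\|v\|_1\le1\}$ and meets every open ray from the origin.
These are the assumptions of \cite{YE}.
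Define
\begin{equation*}
k(x,y)=\int\sigma_v(x)\sigma_v(y)\,d\rho_0(v),\qquad K\mu=\int k(\cdot,y)\,d\mu(y),
\end{equation*}
and let $\HS$ be the RKHS of $k$.
The norm of $\HS$ dominates the supremum norm and the Lipschitz constant.
Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $K$ on $L^2(\Omega)$, with orthonormal eigenfunctions $e_j$.
Since $\tr K\le1$, we have $\lambda_j\le1/j$.
Writing $\mu_j=\mu(e_j)$ for measures and functions alike,
\begin{equation*}
\|u\|_\HS^2=\sum_j u_j^2/\lambda_j,\qquad \|K\mu\|_\HS^2=\sum_j\lambda_j\mu_j^2=\int\mu(\sigma_v)^2d\rho_0(v).
\end{equation*}

The lower bounds use two parameter distributions.
The first is the example in \cite{YE}, the uniform distribution $\ru$ on the sphere $\{\|v\|_1=1\}$.
We denote its operator by $\Ku$.
The second slightly shortens the neurons of $\ru$.

\begin{definition}
\label{def:perturb}
Fix $\kappa\in(0,1/2]$.
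For each $l\ge1$, the dyadic cubes of side $2^{-l}$ cut the sphere into cells.
Let $Q_l(v)$ be the cell that contains $v$.
Attach to each cell $Q$ of each level an independent uniform variable $U_Q\in[0,1]$, and set
\begin{equation*}
\omega(v)=1-\kappa\sum_{l\ge1}2^{-l}U_{Q_l(v)}\in[1-\kappa,1].
\end{equation*}
Given these variables, $\rho_\kappa$ is the law of $\sqrt{\omega(v)}\,v$ for $v\sim\ru$.
\end{definition}

Every realization of $\rho_\kappa$ is admissible and satisfies $(1-\kappa)\Ku\le K\le\Ku$.

Liu, Mao and Xu \cite[Theorem 2.5]{LMX} proved that when $v$ is uniform on the Euclidean unit sphere, the RKHS on $\Omega$ is the Sobolev space $H^{(d+3)/2}(\Omega)$, with an equivalent norm.
By homogeneity, our kernels differ from theirs by a weight in $v$ that is bounded above and below.
So for $\ru$, and uniformly over all realizations of $\rho_\kappa$,
\begin{equation}
\label{sobolev}
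\|u\|_\HS\asymp\|u\|_{H^s(\Omega)},\qquad s=\frac{d+3}2 .
\end{equation}

\subsection{Training rule}

Two-time-scale training keeps the discriminator optimal for an RKHS penalty, which leads to
\begin{equation}
\label{two}
\dot p_t=K(P_*^{(n)}-p_t).
\end{equation}
One-time-scale training is gradient descent-ascent with the penalty $\frac c2\|D\|_{L^2}^2$, where $c>0$:
\begin{equation}
\label{one}
\dot p_t=D_t,\qquad \dot D_t=K(P_*^{(n)}-p_t)-cKD_t,\qquad D_0=0.
\end{equation}
Throughout, $p_t$ is the trajectory trained on the samples, denoted by $p_t^{(n)}$ in \cite{YE}.

\subsection{Test loss}

As in \cite{YE}, the density is projected before it is tested:
\begin{equation*}
\Err_q(t)=W_q\big(P_*,\Pi_\Delta(p_t)\big).
\end{equation*}

\begin{definition}
The \emph{generalization exponent} $\alpha_q$ of a training rule is the supremum of all $\alpha$ such that, for every $d$, every admissible $\rho_0$, every $p_0\in L^2(\Omega)$ and every $R$,
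\begin{equation*}
\sup_{p_*\in\Delta,\ \|p_*-p_0\|_\HS\le R}\ \E\Big[\inf_{t\ge0}\Err_q(t)\Big]=O(n^{-\alpha}).
\end{equation*}
\end{definition}

This definition favors the algorithm.
The stopping time is chosen in hindsight, and the constant may depend arbitrarily on $d,\rho_0,p_0,R$.

\section{Two Time Scale Training}
\label{sec:two}

Let $p_t$ follow (\ref{two}).

\begin{proposition}[Upper bound]
\label{prop:two}
For every admissible $\rho_0$, every $q\ge1$ and every target with $\|p_*-p_0\|_\HS\le R$,
\begin{equation*}
\E\big[\Err_q(t)^q\big]\le d^{q/2}\Big(\frac R{\sqrt t}+\sqrt{\frac tn}\Big).
\end{equation*}
\end{proposition}

Stopping at $t\asymp\sqrt n$ gives the rate $n^{-1/(4q)}$.
In high dimensions, no stopping time does substantially better.

\begin{theorem}[Lower bound]
\label{thm:two}
Let $d\ge250$, $\rho_0=\ru$ and $p_0\equiv1$.
There exist $R=R(d)$ and, for each large $n$, a target $p_*\in\Delta$ with $\|p_*-p_0\|_\HS\le R$, such that with high probability
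\begin{equation*}
\inf_{t\ge0}\Err_q(t)\ \ge\ n^{-\frac1{4q}-\frac{150}d}\qquad\text{for all } q\in[1,\infty).
\end{equation*}
\end{theorem}

For $q=2$ and $d>3600$, this contradicts Theorem 2 and Corollary 3 of \cite{YE}.
We have not tried to optimize the constants $250$ and $150$.

The target has density about $n^{-1/4}$ on half of the cube.
Few samples fall there, so a local smoother would produce little noise there.
The ReLU kernel of $\ru$ is not local.
It carries the sampling noise of the dense half into the sparse half, where it is expensive in $W_q$.

\section{One Time Scale Training}
\label{sec:one}

Let $p_t$ follow (\ref{one}).
Under (\ref{two}), a mode with eigenvalue $\lambda$ forgets its initial error and absorbs the sampling noise at the same time $1/\lambda$.
Under (\ref{one}), a mode with small $\lambda$ absorbs the noise at time $1/\sqrt\lambda$, but forgets its initial error only at time $1/(c\lambda)$.
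We show that this delay lowers the exponent.

\subsection{Generalization error}

\begin{proposition}[Upper bound]
\label{prop:one}
For every admissible $\rho_0$, every $c>0$, $q\ge1$ and every target with $\|p_*-p_0\|_\HS\le R$,
\begin{equation*}
\E\big[\Err_q(t)^q\big]\le d^{q/2}\Big(\frac R{\sqrt{ct}}+R\Big(1+\frac{2t}c\Big)e^{-t/c}+\frac t{\sqrt n}\Big).
\end{equation*}
\end{proposition}

From now on let $c=c_0n^\gamma$, with fixed $c_0>0$ and $0\le\gamma<1/4$.
The setting of \cite{YE} is $\gamma=0$.
Stopping at $t\asymp n^{(1-\gamma)/3}$ gives the rate $n^{-(1+2\gamma)/(6q)}$.

\begin{theorem}[Lower bound]
\label{thm:one}
Let $d\ge250$, $d>12/(1-4\gamma)$ and $p_0\equiv1$.
In each of the two cases below, there exist $R=R(d)$ and, for each large $n$, a target $p_*\in\Delta$ with $\|p_*-p_0\|_\HS\le R$, such that with high probability
\begin{equation*}
\inf_{t\in[0,\infty)\setminus\mathcal T_n}\Err_q(t)\ \ge\ n^{-\frac{1+2\gamma}{6q}-\frac{150}d}\qquad\text{for all } q\in[1,\infty).
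\end{equation*}
\begin{enumerate}
\item $\rho_0$ is almost any realization of $\rho_\kappa$, for any fixed $\kappa\in(0,1/2]$, and $\mathcal T_n$ is empty.
\item $\rho_0=\ru$, and $\mathcal T_n$ is a deterministic set with $|\mathcal T_n\cap[0,T]|\lesssim n^{-1/d}\,T$ for all $T>0$.
\end{enumerate}
\end{theorem}

For $\gamma=0$, $q=2$ and $d>3600$, either case contradicts Theorem 6 and Corollary 7 of \cite{YE}.
Letting $d\to\infty$ in Theorem \ref{thm:two} and in the first case of Theorem \ref{thm:one} gives the table in the introduction.

\begin{corollary}[Sharp exponents]
\label{cor:sharp}
For every $q\in[1,\infty)$, two-time-scale training has $\alpha_q=\frac1{4q}$ and one-time-scale training has $\alpha_q=\frac{1+2\gamma}{6q}$.
Both are attained by deterministic stopping times.
\end{corollary}

\subsection{Remarks}

\begin{remark}[Learning rate ratio]
Multiply the right side of the equation for $D_t$ in (\ref{one}) by a ratio $\eta$.
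After the time change $t\mapsto\sqrt\eta\,t$, the density follows (\ref{one}) with $c\sqrt\eta$ in place of $c$.
So with a fixed penalty and $\eta=n^a$, where $0\le a<1/2$, the exponent is exactly $(1+a)/(6q)$.
No constant ratio improves the exponent, and the two-time-scale value is approached only as $a\to1/2$.
\end{remark}

\begin{remark}[Sample size]
For fixed $c$, the sample size needed for $W_2$ error $\ep$ scales as $\ep^{-8}$ under (\ref{two}) and as $\ep^{-12}$ under (\ref{one}), up to $O(1/d)$ in the exponent.
For $W_1$ the numbers are $\ep^{-4}$ and $\ep^{-6}$.
\end{remark}

\section{Failure of Memorization}
\label{sec:mem}

Proposition 8 of \cite{YE} states that the solution of (\ref{one}) converges weakly to $P_*^{(n)}$.
Its proof establishes convergence against test functions in $\HS$.
Passing to continuous test functions requires a uniform bound on $\|p_t\|_{L^1}$, and there is none.

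\begin{theorem}[Unbounded variation]
\label{thm:mem}
Let $d\ge1$, $\rho_0=\ru$, $c>0$ and $p_0\in L^2(\Omega)$.
If at least one sample lies in the interior of $\Omega$, then the solution of (\ref{one}) satisfies
\begin{equation*}
\sup_{t\ge0}\|p_t\|_{L^1}=\infty .
\end{equation*}
Consequently, $\limsup_{t\to\infty}|\int fp_t|=\infty$ for some $f\in C(\Omega)$, and $p_t$ has no weak limit.
\end{theorem}

This does not make long training safe.
Lemma \ref{lem:late} shows that in high dimensions the projected density eventually has error at least of order $n^{-1/d}$, like $P_*^{(n)}$.

\section{Proofs}
\label{sec:proofs}

We use the Bernstein, McDiarmid and Gaussian concentration inequalities \cite{BLM} and the Bramble--Hilbert lemma \cite{BS} in their standard forms.

\subsection{Spectral filters and upper bounds}

Let $r_t(\lambda)=e^{-\lambda t}$ for the rule (\ref{two}).
For the rule (\ref{one}), let $r_t(\lambda)$ solve
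\begin{equation*}
\ddot r+c\lambda\dot r+\lambda r=0,\qquad r_0=1,\quad \dot r_0=0.
\end{equation*}
Put $g_t=1-r_t$, $g_t(K)\mu=\sum_jg_t(\lambda_j)\mu_je_j$ and $\nu=P_*^{(n)}-P_*$.
Both dynamics are solved by $p_t=r_t(K)p_0+g_t(K)P_*^{(n)}$.
The error therefore splits into bias and noise:
\begin{equation*}
p_t-p_*=B_t+Z_t,\qquad B_t=r_t(K)(p_0-p_*),\qquad Z_t=g_t(K)\nu .
\end{equation*}
Define $A=A_t$ to be $t$ for (\ref{two}) and $t^2/2$ for (\ref{one}).

\begin{lemma}[Filters]
\label{lem:filter}
Let $0<\lambda\le1$.
\begin{enumerate}
\item[(i)] $|r_t|\le1$, $|\dot r_t|\le(1+t)\lambda$ and $0\le g_t\le\min(2,A\lambda)$.
\item[(ii)] $A\lambda-g_t\le(A\lambda)^2$. For (\ref{one}) we assume here that $t\ge c$.
\item[(iii)] For (\ref{one}), $|r_t-\cos(t\sqrt\lambda)|\le c\lambda t$.
\item[(iv)] $\sqrt\lambda\,|r_t|$ is at most $t^{-1/2}$ for (\ref{two}), and at most $(ct)^{-1/2}+(1+2t/c)e^{-t/c}$ for (\ref{one}).
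\end{enumerate}
\end{lemma}

\begin{proof}
The claims are elementary for (\ref{two}), so consider (\ref{one}).
The energy $\dot r^2+\lambda r^2$ is nonincreasing, so $|r_t|\le1$ and $|\dot r_t|\le\sqrt\lambda$.
Also $\dot r_t=-\lambda\int_0^te^{-c\lambda(t-y)}r_y\,dy$, so $|\dot r_t|\le\lambda t$.
This gives (i).
Integrating the equation twice and using (i),
\begin{equation*}
A\lambda-g_t=c\lambda\int_0^tg_y\,dy+\lambda\int_0^t(t-y)g_y\,dy\le\frac{c\lambda^2t^3}6+\frac{\lambda^2t^4}{24},
\end{equation*}
which gives (ii).
Claim (iii) follows from $r_t-\cos(t\sqrt\lambda)=-c\sqrt\lambda\int_0^t\sin(\sqrt\lambda(t-y))\,\dot r_y\,dy$.

If $c^2\lambda\le2$, the explicit solution gives $\lambda r_t^2\le2\lambda e^{-c\lambda t}\le1/(ct)$, as in \cite{YE}.
Otherwise both roots $z_1,z_2$ of $z^2+c\lambda z+\lambda$ have real part at most $-1/c$, and one of them satisfies $|z_1|\le2/c$.
Then (iv) follows from $r_t=e^{z_1t}-z_1\int_0^te^{z_1(t-y)+z_2y}dy$.
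\end{proof}

Part (i) implies
\begin{equation}
\label{gbounds}
\|g_t(K)\mu\|_{L^2}\le\sqrt{2A}\,\|K\mu\|_\HS,\quad
\|g_t(K)\mu\|_\HS\le A\|K\mu\|_\HS,\quad
\|g_t(K)u\|_\HS\le\sqrt{2A}\,\|u\|_{L^2}.
\end{equation}

\begin{proof}[Proof of Propositions \ref{prop:two} and \ref{prop:one}]
Leaving the common mass in place, we get
\begin{equation*}
\Err_q(t)^q\le\tfrac12d^{q/2}\|\Pi_\Delta(p_t)-p_*\|_{L^1}\le\tfrac12d^{q/2}\big(\|B_t\|_{L^2}+\|Z_t\|_{L^2}\big).
\end{equation*}
We have $\|B_t\|_{L^2}\le R\sup_{\lambda\le1}\sqrt\lambda|r_t(\lambda)|$ and $\E\|K\nu\|_\HS^2\le1/n$.
Now apply Lemma \ref{lem:filter}(iv) and (\ref{gbounds}).
\end{proof}

\subsection{Two properties of the kernel}

From here on, $\rho_0$ is $\ru$ or a realization of $\rho_\kappa$.
Let $m=\lfloor s\rfloor$, so that $m\ge d/2+1$.

\subsubsection{Spectral mass of point measures}

Given $A\ge1$, divide $\Omega$ into closed cubes $Q$ of side $h=1/\lceil A^{1/(2s)}\rceil$.
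Put $[u]_Q=\|u\|_{L^\infty(Q)}+h^{1/2}|u|_{C^{1/2}(Q)}$.
The embedding $H^m\subset C^{1/2}$ on each cube, interpolation between $L^2$ and $H^s$, and (\ref{sobolev}) give
\begin{equation}
\label{sampling}
\sum_Q[u]_Q^2\lesssim h^{-d}\big(\|u\|_{L^2}^2+h^{2m}\|u\|_{H^m}^2\big)\lesssim h^{-d}\sum_j\Big(1+\frac1{A\lambda_j}\Big)u_j^2 .
\end{equation}

\begin{lemma}
\label{lem:mass}
Let $\mu$ be the empirical measure of points $y_1,\dots,y_{n'}\in\Omega$, at most $d+3$ of which lie in any one cube $Q$.
Let $\Theta=h^{-d}/n'$.
Then
\begin{equation*}
\sum_j\min(1,A\lambda_j)\mu_j^2\lesssim\Theta,\qquad \sum_{A\lambda_j\le1/2}A\lambda_j\mu_j^2\gtrsim\Theta .
\end{equation*}
\end{lemma}

\begin{proof}
We have $\mu(u)^2\le\mu(u^2)\lesssim\frac1{n'}\sum_Q[u]_Q^2$.
The first bound follows from (\ref{sampling}) by duality.

For the second, let $u(x)=\sum_i\chi\big((x-y_i)/(\ep h)\big)$, where $\chi\ge0$ is smooth, supported in the unit ball, and $\chi(0)=1$.
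The supports have bounded overlap.
Hence $\|u\|_{L^2}^2\le C\ep^d/\Theta$ and, by interpolation between integer orders, $\|u\|_\HS^2\le C_\ep A/\Theta$.
Split $\mu(u)=\sum_j\mu_ju_j$ at $A\lambda_j=1/2$ and use the first bound:
\begin{equation*}
1\le\mu(u)\le C\sqrt\Theta\,\|u\|_{L^2}+\Big(\sum_{A\lambda_j\le1/2}\lambda_j\mu_j^2\Big)^{1/2}\|u\|_\HS .
\end{equation*}
A small constant $\ep$ makes the first term at most $1/2$.
\end{proof}

Taking $\mu=\delta_x$ and $A=1/(2\lambda)$, we obtain
\begin{equation}
\label{christoffel}
\sum_{\lambda_j\le\lambda}\lambda_je_j(x)^2\asymp\lambda^{3/(d+3)}\qquad\text{for all }x\in\Omega,\ 0<\lambda\le1/2 .
\end{equation}

\subsubsection{Nonlocality}

Write $\partial=\partial/\partial x_d$ and $|\xi|_x=\|\xi\|_1+|x\cdot\xi|$.
Let $\theta$ range over the hyperplane $\{\theta_d=1\}$.
On homogeneous functions of a given degree, $\ru$ is proportional to Lebesgue measure on the unit $\ell^1$ ball.
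The substitution $v=\pm r(\theta,-z)$ therefore shows that the kernel of $\ru$ is
\begin{equation*}
k(x,y)=\sum_\pm\iint\sigma_{\pm(\theta,-z)}(x)\,\sigma_{\pm(\theta,-z)}(y)\,\varrho(\theta,z)\,dz\,d\theta,\qquad \varrho(\theta,z)=C_d(\|\theta\|_1+|z|)^{-2s}.
\end{equation*}
Let $\Rad\phi(\theta,z)=\int\phi(y)\,\delta_0(\theta\cdot y-z)\,dy$ be the Radon transform.
For smooth $\phi$ supported in the interior of $\Omega$, integration by parts gives
\begin{equation}
\label{radon}
\Ku\partial^2\phi(x)=\iint|\theta\cdot x-z|\,\varrho(\theta,z)\,\Rad\phi(\theta,z)\,dz\,d\theta .
\end{equation}
Moreover $\Rad\phi(\theta,z)=\frac1{2\pi}\int\hat\phi(r\theta)e^{irz}dr$.
Substituting $\xi=r\theta$, we find for every $\phi\in C_c^\infty(\R^d)$ that
\begin{equation}
\label{fourier}
2\int\varrho(\theta,\theta\cdot x)\,\Rad\phi(\theta,\theta\cdot y)\,d\theta=\frac{C_d}\pi\int\frac{\xi_d^4}{|\xi|_x^{2s}}\,\hat\phi(\xi)e^{i\xi\cdot y}d\xi .
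\end{equation}
The multiplier is $O(|\xi|^{1-d})$, so the integral converges absolutely.
By (\ref{radon}), the left side with $y=x$ equals $\partial^2\Ku\partial^2\phi(x)$.

The multiplier has a kink along $\xi_1=0$, and this makes $K$ nonlocal in the first coordinate.
Let $V=[\frac18,\frac14]^d$ and $V'=V+(\frac12,0,\dots,0)$.
For $\psi\in L^2(V)$, let $\mathcal L\psi\in L^2(V')$ be the restriction of $K\psi$ to $V'$ minus its average over $V'$.

\begin{lemma}[Nonlocality]
\label{lem:leak}
Let $d\ge4$.
For $\ru$ and for almost every $\rho_\kappa$, the singular values of $\mathcal L$ satisfy $s_j(\mathcal L)\gtrsim j^{-1-8/(d-3)}$.
\end{lemma}

\begin{proof}
Fix a smooth nonzero $\phi\ge0$ supported in $V$, and let $\tilde\phi$ be its translate to $V'$.
Let $M$ be a large power of two.
For $\ell\in\{0\}\times(2\pi\mathbb Z\cap[M,2M])^{d-1}$, define
\begin{equation*}
\psi_\ell=\ell_d^{-2}\partial^2(\phi e^{i\ell\cdot x}),\qquad \tilde\psi_\ell=\ell_d^{-2}\partial^2(\tilde\phi e^{i\ell\cdot x}),\qquad \Gamma_{\ell'\ell}=\lb K\psi_\ell,\tilde\psi_{\ell'}\rb=\lb\mathcal L\psi_\ell,\tilde\psi_{\ell'}\rb .
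\end{equation*}
The number $\lb u,\psi_\ell\rb$ is a bounded combination of the $\ell$-th Fourier coefficients of $u\phi$, $u\partial\phi$ and $u\partial^2\phi$ on the torus.
Hence $\sum_\ell|\lb u,\psi_\ell\rb|^2\lesssim\min(\|u\|_{L^2}^2,M^{-2s}\|u\|_\HS^2)$, and the same holds for $\tilde\psi_\ell$.
It follows that
\begin{equation}
\label{Gamma}
s_j(\Gamma)\lesssim s_j(\mathcal L),\qquad \|\Gamma\|\lesssim M^{-d-3}.
\end{equation}

We compute the diagonal of $\Gamma$ for $\ru$.
By (\ref{fourier}) with $\xi=\ell+\zeta$,
\begin{equation*}
\Gamma_{\ell\ell}=\frac{C_d}\pi\iint(1+\zeta_d/\ell_d)^4\,|\ell+\zeta|_x^{-2s}\,\hat\phi(\zeta)e^{i\zeta\cdot x}\,\tilde\phi(x)\,d\zeta\,dx .
\end{equation*}
The region $|\zeta|>\sqrt M$ contributes less than any negative power of $M$.
For $|\zeta|\le\sqrt M$ and $x\in V'$, we have $|\ell+\zeta|_x=|\ell|_x+|\zeta_1|+\sum_{j\ge2}\zeta_j+x\cdot\zeta$, with $|\ell|_x\asymp M$.
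So the multiplier equals
\begin{equation*}
(\text{an affine function of }\zeta)-2s\,|\ell|_x^{-2s-1}|\zeta_1|+O(M^{-2s-2}|\zeta|^2).
\end{equation*}
The affine part acts on $\phi$ as a differential operator, and the result vanishes on $V'$.
The multiplier $|\zeta_1|$ has the off-diagonal kernel $-\pi^{-1}(x_1-y)^{-2}$.
Thus, with a constant $C>0$,
\begin{equation*}
\Gamma_{\ell\ell}=C\iint|\ell|_x^{-2s-1}\,\frac{\tilde\phi(x)\,\phi(y,x_2,\dots,x_d)}{(x_1-y)^2}\,dy\,dx+O(M^{-2s-2}).
\end{equation*}
There are $\asymp M^{d-1}$ indices, so $\operatorname{Re}\tr\Gamma\gtrsim M^{d-1}M^{-d-4}=M^{-5}$.

For $\rho_\kappa$, the variable $\operatorname{Re}\tr\Gamma$ is an affine function of the $U_Q$.
Its mean is $1-\kappa/2$ times the value for $\ru$.
A convergent sum of independent symmetric unimodal variables is symmetric unimodal \cite[Chapter 1]{DJ}.
Between $[-M^{-6},M^{-6}]$ and the mean lie $\gtrsim M$ disjoint translates of this interval, each at least as likely.
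So the interval has probability $O(1/M)$.
By Borel--Cantelli, almost surely $|\tr\Gamma|\ge M^{-6}$ for all large powers of two.

In both cases $\sum_js_j(\Gamma)\ge M^{-6}$.
For a small constant $\ep$, the singular values below $\ep M^{-d-5}$ contribute at most $M^{-6}/2$.
By (\ref{Gamma}), the number of remaining ones is $\gtrsim M^{d-3}$.
Hence $s_j(\mathcal L)\gtrsim j^{-(d+5)/(d-3)}$.
\end{proof}

\subsection{Resonant times}

We now fix the notation for Theorems \ref{thm:two} and \ref{thm:one}, and take $n$ large.
Let $\beta=1/4$ for (\ref{two}) and $\beta=(1+2\gamma)/6$ for (\ref{one}).
Put
\begin{equation*}
N=n^{1/d},\qquad \delta=n^{-\beta},\qquad \lambda_*=\delta^2,\qquad \Lambda=\lambda_*^{3/(d+3)}.
\end{equation*}
Then $n^{-1/4}\le\delta\le N^{-41}$ and $N^{-3/2}\le\Lambda\le n^{-1/(d+3)}$.
Define $T_1<T_2$ by
\begin{equation*}
A_{T_1}=n\delta^2N^{-8},\qquad A_{T_2}=nN^5 .
\end{equation*}
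For (\ref{two}) we have $T_1\lambda_*=N^{-8}$.
For (\ref{one}) we have $cT_1\lambda_*\asymp N^{-4}$, and $T_1\ge c$ because $d>12/(1-4\gamma)$.

By (\ref{christoffel}), there are constants $\ep_0,\ep_1>0$ such that $I=\{j:\ep_0\lambda_*<\lambda_j\le\lambda_*\}$ satisfies
\begin{equation}
\label{window}
2\ep_1\Lambda\le\sum_{j\in I}\lambda_je_j(x)^2\lesssim\Lambda\qquad\text{for all }x\in\Omega.
\end{equation}
Let $I_t=\{j\in I:|\cos(t\sqrt{\lambda_j})|\le1/N\}$ for (\ref{one}), and $I_t=\emptyset$ for (\ref{two}).
By Lemma \ref{lem:filter}(iii) in the first case, and directly in the second,
\begin{equation}
\label{nonres}
|r_t(\lambda_j)|\ge\frac1{2N}\qquad\text{for }t\le T_1,\ j\in I\setminus I_t .
\end{equation}
The set of \emph{resonant times} is
\begin{equation*}
\mathcal T_n=\Big\{t\le T_1:\sum_{j\in I_t}\lambda_j>\ep_2\Lambda\Big\},\qquad \ep_2=\ep_1|V|/2 .
\end{equation*}
It is empty for (\ref{two}).

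\begin{lemma}[Resonance]
\label{lem:res}
For the rule (\ref{one}), we have $|\mathcal T_n\cap[0,T]|\lesssim T/N$ for all $T$.
For almost every $\rho_\kappa$, the set $\mathcal T_n$ is empty for all large $n$.
\end{lemma}

\begin{proof}
The set $\{y:|\cos y|\le2/N\}$ occupies a fraction $O(1/N)$ of every interval $[0,Y]$.
Since $\sum_{j\in I}\lambda_j\lesssim\Lambda$, the first claim follows from Markov's inequality.

In the rest of the proof, the constants do not depend on the realization.
Let
\begin{equation*}
\chi_t(\lambda)=\chi^{(1)}(\lambda/\lambda_*)\,\chi^{(2)}\big(N\cos(t\sqrt\lambda)\big),\qquad \Phi_t=\tr\big(K\chi_t(K)\big).
\end{equation*}
Here $\chi^{(1)},\chi^{(2)}$ are smooth cutoffs with values in $[0,1]$.
They equal $1$ on $[\ep_0,1]$ and $[-1,1]$, and are compactly supported in $(0,2)$ and $(-2,2)$, respectively.
Then $\sum_{j\in I_t}\lambda_j\le\Phi_t$ and $\|\chi_t\|_{L^1}\lesssim\lambda_*/N$.

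Fix a large level $l$ and condition on the variables of all other levels.
There are $O(2^{ld})$ cells $Q$ of level $l$, each with $\ru(Q)\lesssim2^{-ld}$.
Put $K_Q=\kappa2^{-l}\int_Q\sigma_v\otimes\sigma_v\,d\ru$.
For each $Q$ we can write $K=K_0+(1-U_Q)K_Q$, where $K_0\ge0$ does not depend on $U_Q$.

\emph{Each $K_Q$ is close to rank $d+1$.}
Fix $(w_0,b_0)\in Q$.
For $v=(w,b)\in Q$, the function $\sigma_v$ differs from $(w\cdot x+b)1_{\{w_0\cdot x+b_0>0\}}$ by $O(2^{-l})$, and only where $|w_0\cdot x+b_0|\lesssim2^{-l}$.
This slab has volume $O(2^{-l})$ if $\|w_0\|_1\ge1/4$, and it misses $\Omega$ otherwise.
So all these $\sigma_v$ lie within squared $L^2$ distance $O(2^{-3l})$ of one space of dimension at most $d+1$.
Hence $K_Q=K_Q'+K_Q''$, where both parts are positive semidefinite, $K_Q'$ has rank at most $d+1$, and $\tr K_Q''\lesssim\kappa2^{-4l}\ru(Q)$.

\emph{Expectation.}
Let $X(\lambda)=\int_0^\lambda\chi_t$.
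Since $\frac d{dy}\tr X(K_0+yK_Q)=\tr\big(K_Q\chi_t(K_0+yK_Q)\big)$,
\begin{equation*}
\E_{U_Q}\tr\big(K_Q\chi_t(K)\big)=\tr X(K_0+K_Q)-\tr X(K_0)\le(d+1)\|\chi_t\|_{L^1}+\tr K_Q''.
\end{equation*}
The inequality uses eigenvalue interlacing for $K_Q'$.
For $K_Q''$ it uses that $X$ is $1$-Lipschitz and that the eigenvalues increase by $\tr K_Q''$ in total.
Now $\sum_QK_Q=\kappa2^{-l}\Ku\ge\kappa2^{-l}K$, so summing over $Q$ gives
\begin{equation*}
\E\Phi_t\le C\kappa^{-1}2^{l(d+1)}\lambda_*/N+C2^{-3l}.
\end{equation*}
Take the least $l$ for which the last term is at most $\ep_2\Lambda/4$.
Then $\Lambda\asymp2^{-3l}$, $\lambda_*\asymp2^{-l(d+3)}$ and $2^l\lesssim\sqrt N$.
The first term is $O(\Lambda2^l/N)$, so $\E\Phi_t\le\ep_2\Lambda/2$.

\emph{Concentration.}
For $t\le T_1\lesssim N^{-4}/\lambda_*$, the function $\lambda\chi_t(\lambda)$ has Lipschitz constant $\lesssim1+Nt\sqrt{\lambda_*}\lesssim N^{-3}\lambda_*^{-1/2}$.
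Changing one $U_Q$ moves all eigenvalues in the same direction, by at most $\tr K_Q\lesssim2^{-l(d+1)}$ in total.
The sum of the squared differences in McDiarmid's inequality is therefore at most a constant times
\begin{equation*}
2^{ld}\,N^{-6}\lambda_*^{-1}\,2^{-2l(d+1)}\asymp N^{-6}2^{7l}\Lambda^2\lesssim N^{-5/2}\Lambda^2 .
\end{equation*}
So $\Phi_t>\frac34\ep_2\Lambda$ has probability at most $\exp(-N^2)$.
Finally, $\Phi_t$ is $O(N)$-Lipschitz in $t$.
A union bound over a grid of mesh $1/n$ in $[0,T_1]$, followed by Borel--Cantelli in $n$, completes the proof.
\end{proof}

\subsection{Proof of the lower bounds}

The target will satisfy
\begin{equation}
\label{target}
\|p_*-1\|_\HS\le R,\qquad \delta/2\le p_*\le2\delta\ \text{ on }\Omega_0=[0,\tfrac12]\times[0,1]^{d-1},\qquad p_*\ge1/2\ \text{ on }V'.
\end{equation}
In particular $p_*\le1+R$.
We work on the event $\|K\nu\|_\HS\le N/\sqrt n$, whose probability is at least $1-N^{-2}$.
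On this event, (\ref{gbounds}) gives $\|p_t-p_*\|_\HS\le R+\sqrt nN^6\le n$ for all $t\le T_2$.

We do not try to locate the threshold $\tau$ of the projection.
Instead we show that for $t\le T_2$ outside $\mathcal T_n$, the error is far from every constant:
\begin{equation}
\label{spread}
\big|\{x\in V:|p_t(x)-p_*(x)-\tau|\ge\delta N^{-25}\}\big|\ge N^{-47}\qquad\text{for all }\tau\in\R .
\end{equation}

Several estimates must hold uniformly in $t\le T_2$, $x$ and $\tau$.
By Lemma \ref{lem:filter}(i), the quantities involved are Lipschitz in these parameters with constants polynomial in $n$, and only a polynomially bounded range of $\tau$ matters.
If the failure probability for fixed parameters is smaller than every power of $1/n$, a union bound over a net gives the uniform estimate up to an additive $n^{-10}$.
We call this the net argument.

\subsubsection{From pointwise error to transport cost}

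\begin{lemma}[Transport]
\label{lem:transport}
If (\ref{target}) and (\ref{spread}) hold and $\|p_t-p_*\|_\HS\le n$, then $\Err_q(t)\ge\delta^{1/q}N^{-150}$ for all $q\ge1$.
\end{lemma}

\begin{proof}
Let $\Pi_\Delta(p_t)=(p_t-\tau)_+$ and $u=p_t-p_*-\tau$, so that
\begin{equation}
\label{maxform}
\Pi_\Delta(p_t)-p_*=\max(u,-p_*).
\end{equation}
Put $a=\delta N^{-25}$ and $\eta=N^{-47}$, and divide $V$ into cubes $Q$ of side $h\asymp N^{-3}$.
By the Bramble--Hilbert lemma, there are polynomials $u_Q$ of degree less than $m$ with $\|u-u_Q\|_{L^\infty(Q)}^2\lesssim h^{2m-d}|u|_{H^m(Q)}^2$.
The cubes with $\|u-u_Q\|_{L^\infty(Q)}>a/8$ have total volume at most a constant times
\begin{equation*}
h^{2m}n^2/a^2\lesssim n^{-1/2}N^{50}\le N^{-75}.
\end{equation*}
So the remaining cubes that contain a point with $|u|\ge a$ have total volume at least $\eta/2$.

On such a cube $\sup|u_Q|\ge7a/8$.
By Markov's inequality for polynomials, $|u_Q|\ge7a/16$ on a subcube of side $\asymp h$.
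There $u$ has a constant sign and $|u|\ge a/4$.
Since $p_*\ge\delta/2\ge a/4$ on $V$, the function (\ref{maxform}) has the same sign and modulus at least $a/4$.
Place a tent of height one with this sign on each subcube, and let $F$ be the sum.
Then $F$ is supported in $V$, $|F|\le1$, its Lipschitz constant is $O(1/h)$, and $\int F\,(\Pi_\Delta(p_t)-p_*)\gtrsim a\eta$.

Let $(X,Y)$ be any coupling of $\Pi_\Delta(p_t)$ and $P_*$, and let $r\le1/4$.
If $|X-Y|\le r$ and $F(X)\ne F(Y)$, then $Y\in\Omega_0$, which has probability at most $\delta$.
Hence
\begin{equation*}
a\eta\lesssim\E[F(X)-F(Y)]\lesssim\delta r/h+\mathbb P(|X-Y|>r).
\end{equation*}
Take $r$ to be a small multiple of $ha\eta/\delta\asymp N^{-75}$.
Then $\mathbb P(|X-Y|>r)\gtrsim a\eta=\delta N^{-72}$.
So $\Err_q(t)\gtrsim\delta^{1/q}N^{-147}$, with a constant independent of $q$.
\end{proof}

\subsubsection{Early times: the target and its bias}

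\begin{lemma}
\label{lem:early}
There is a target satisfying (\ref{target}) such that, with high probability, (\ref{spread}) holds for all $t\in[0,T_1]\setminus\mathcal T_n$.
\end{lemma}

\begin{proof}
Fix a smooth probability density $p_1$ that vanishes on $\Omega_0$ and is at least $1$ on $V'$.
With independent standard Gaussians $G_j$, let
\begin{equation*}
f=\sum_{j\in I}\lambda_jG_je_j,\qquad \bar p=\delta+(1-\delta)p_1,\qquad p_*=\bar p+f-\Big(\int f\Big)p_1 .
\end{equation*}
By (\ref{window}), $\E\|f\|_\HS^2\lesssim\Lambda$ and $\operatorname{Var}f(x)\lesssim\delta^2\Lambda$.
Also $\operatorname{Var}\int f\le\delta^4$.
So with high probability over $G$,
\begin{equation}
\label{fgood}
\|f\|_\HS\le1,\qquad \|f\|_{L^\infty}\le\delta/2,\qquad \Big|\int f\Big|\le N\delta^2,
\end{equation}
where the second bound uses the net argument.
Then $p_*\in\Delta$, and (\ref{target}) holds with $R=R(d)$.

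Let $a_1=\delta N^{-2}$ and
\begin{equation*}
\Psi_{t,\tau}=\int_V\min\Big(1,\ \frac{|r_t(K)(1-\bar p-f)-\tau|}{a_1}\Big)dx .
\end{equation*}
Take $t\in[0,T_1]\setminus\mathcal T_n$.
By Markov's inequality, $\sum_{j\in I_t}\lambda_je_j(x)^2\le\ep_1\Lambda$ on at least half of $V$.
At those points, (\ref{window}) and (\ref{nonres}) give
\begin{equation*}
\operatorname{Var}\big(r_t(K)f(x)\big)\gtrsim N^{-2}\lambda_*\Lambda\ge\sqrt N\,a_1^2 .
\end{equation*}
A Gaussian with this variance lies in a given interval of length $2a_1$ with probability $o(1)$.
Thus $\E\Psi_{t,\tau}\ge(\frac12-o(1))|V|$.
As a function of $G$, $\Psi_{t,\tau}$ has Lipschitz constant at most $\lambda_*/a_1=\delta N^2\le N^{-39}$.
By Gaussian concentration and the net argument, with high probability $\Psi_{t,\tau}\ge|V|/4$ for all such $t$ and all $\tau$.
Fix one $G$ with this property and (\ref{fgood}).
This defines the target.

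For $t\le T_1$, the error $p_t-p_*$ differs from $r_t(K)(1-\bar p-f)$ by $(\int f)\,r_t(K)p_1+Z_t$.
The $L^2$ norm of this difference is $\lesssim N\delta^2+N\sqrt{A_{T_1}/n}\lesssim a_1/N$.
Hence $\int_V\min(1,|p_t-p_*-\tau|/a_1)\ge|V|/5$.
So $|p_t-p_*-\tau|\ge a_1/10$ on a subset of $V$ of volume at least $|V|/10$, which implies (\ref{spread}).
\end{proof}

\subsubsection{Intermediate times: noise in the sparse region}

\begin{lemma}
\label{lem:middle}
For any target satisfying (\ref{target}), with high probability (\ref{spread}) holds for all $t\in[T_1,T_2]$.
\end{lemma}

\begin{proof}
Let $S_t=N^3\sqrt{A/n}$.
In this range of times, $S_t\ge\delta/N$ and $N^{58}\le\sqrt A\le\sqrt n\,N^{5/2}$.

\emph{Step 1: the noise is large on $V$.}
Let $J$ be the power of two in $[AN^{22},2AN^{22})$.
Only $O(\log n)$ values of $J$ occur, and $J\le2nN^{27}$.
Since $8(d+27)<9(d-3)$, Lemma \ref{lem:leak} gives $s_{2J}(\mathcal L)\ge N^{-9}/J$.
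Inside the span of the first $2J$ right singular vectors, choose a subspace $E\subset L^2(V)$ of dimension $J$ orthogonal to $e_1,\dots,e_J$.
By $\lambda_J\le1/J$ and (\ref{target}), every unit vector $\psi\in E$ satisfies
\begin{equation}
\label{E}
\|K\psi\|_{L^2}\le\frac1J,\qquad \|K\psi\|_{L^\infty}\le\frac1{\sqrt J},\qquad \frac{N^{-18}}{2J^2}\le\operatorname{Var}_{P_*}(K\psi)\lesssim\frac1{J^2}.
\end{equation}
Let $\Pi_E$ be the orthogonal projection onto $E$.
Then $\Pi_EK\nu$ is the average of the i.i.d.\ centered vectors $Y_i=\Pi_EK(\delta_{x_i}-P_*)$.
By (\ref{E}), $\|Y_i\|\le2/\sqrt J$, and their covariance $\Sigma$ has $\tr\Sigma\ge N^{-18}/(2J)$ and $\|\Sigma\|\lesssim J^{-2}$.
The variable $\|\Pi_EK\nu\|^2$ has mean $\tr\Sigma/n$ and variance at most
\begin{equation*}
\frac{\E\|Y_1\|^4}{n^3}+\frac{2\tr(\Sigma^2)}{n^2}\lesssim N^{18}\Big(\frac1n+\frac1J\Big)\Big(\frac{\tr\Sigma}n\Big)^2 .
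\end{equation*}
By Chebyshev's inequality, with high probability $\|\Pi_EK\nu\|\ge N^{-9}/(2\sqrt{Jn})$ for all the values of $J$.

Write $Z_t=AK\nu-AKw$, where $w=\sum_j\big(1-\frac{g_t(\lambda_j)}{A\lambda_j}\big)\nu_je_j$.
By Lemma \ref{lem:filter}(i,ii), the factor in parentheses lies between $0$ and $\min(1,A\lambda_j)$.
So $\|w\|_{L^2}^2\le A\|K\nu\|_\HS^2\le AN^2/n$, and (\ref{E}) gives $\|\Pi_EKw\|\le N^{-10}/\sqrt{Jn}$.
Therefore
\begin{equation}
\label{noiselow}
\|Z_t\|_{L^2(V)}\ge\|\Pi_EZ_t\|\gtrsim\frac{AN^{-9}}{\sqrt{Jn}}\asymp N^{-23}S_t .
\end{equation}

\emph{Step 2: the bias and the threshold cannot cancel it.}
Let $\tilde B$ equal $B_t-\tau$ clipped to $[-S_t,S_t]$ on $V$, and zero elsewhere.
For fixed $t$ and $\tau$, this function is deterministic.
Since $p_*$ is bounded, Bernstein's inequality gives, for any fixed bounded $\phi$,
\begin{equation*}
|\nu(\phi)|\lesssim(\log n)^2\big(\|\phi\|_{L^2}/\sqrt n+\|\phi\|_{L^\infty}/n\big),
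\end{equation*}
with failure probability smaller than every power of $1/n$.
We apply this to $g_t(K)\delta_x$ and to $g_t(K)\tilde B$.
By (\ref{gbounds}), the $L^2$ and $L^\infty$ norms are at most $\sqrt{2A}$ and $A$ for the first function, and at most $2S_t$ and $\sqrt{2A}\,S_t$ for the second.
By the net argument, with high probability, for all $t$ and $\tau$,
\begin{equation*}
\|Z_t\|_{L^\infty}\le S_t,\qquad |\lb Z_t,\tilde B\rb|\le S_t^2/\sqrt A\le N^{-58}S_t^2 .
\end{equation*}
With (\ref{noiselow}), this gives $\|\tilde B+Z_t\|_{L^2(V)}^2\gtrsim N^{-46}S_t^2$.
Since $|\tilde B+Z_t|\le2S_t$, we have $|\tilde B+Z_t|\ge N^{-24}S_t\ge\delta N^{-25}$ on a subset of $V$ of volume $\gtrsim N^{-46}$.
Clipping is the projection onto an interval that contains $-Z_t(x)$, so $|B_t-\tau+Z_t|\ge|\tilde B+Z_t|$ on $V$.
This proves (\ref{spread}).
\end{proof}

\subsubsection{Late times: concentration on few cubes}

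\begin{lemma}
\label{lem:late}
For any target satisfying (\ref{target}), with high probability $\Err_1(t)\gtrsim1/N$ for all $t\ge T_2$.
\end{lemma}

\begin{proof}
Let $h_2=A_{T_2}^{-1/(2s)}$, so that $nh_2^d=n^{-2/(d+3)}$.
The probability that some cube of side $h_2$ contains more than $d+3$ samples is $\lesssim n(nh_2^d)^{d+3}=1/n$.
Outside this event, Lemma \ref{lem:mass} applies to $\mu=P_*^{(n)}$ and $A=A_t$ for every $t\ge T_2$, with $\Theta=h^{-d}/n\ge n^{2/(d+3)}$.
The rest of the argument is deterministic.

Recall that $p_t=r_t(K)1+g_t(K)\mu$, where the first term is bounded in $\HS$.
Lemma \ref{lem:filter} gives $g_t^2(1+\frac1{A\lambda})\le6\min(1,A\lambda)$.
It also gives $g_t\ge0$, and $g_t\ge A\lambda/2$ when $A\lambda\le1/2$.
Hence (\ref{sampling}) and Lemma \ref{lem:mass} imply, for a constant $\ep>0$,
\begin{equation}
\label{peaks}
\sum_Q[p_t]_Q^2\lesssim n\Theta^2,\qquad \frac1n\sum_ip_t(x_i)=\sum_jg_t(\lambda_j)\mu_j^2+O(1)\ge4\ep\Theta .
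\end{equation}

Let $Q_i$ be a cube containing $x_i$.
For a large constant $C$, the indices with $[p_t]_{Q_i}>C\Theta$ contribute at most $\ep\Theta$ to the average in (\ref{peaks}).
Those with $p_t(x_i)<2\ep\Theta$ contribute at most $2\ep\Theta$.
So at least $\ep n/C$ indices satisfy both $p_t(x_i)\ge2\ep\Theta$ and $[p_t]_{Q_i}\le C\Theta$.
They lie in $\gtrsim n$ distinct cubes.
By the H\"older bound, $p_t\ge\frac32\ep\Theta$ on a fixed fraction of each of these cubes.
Therefore
\begin{equation*}
\int(p_t-\ep\Theta)_+\gtrsim nh^d\Theta=1 .
\end{equation*}

Let $\mathcal S$ be the union of the cubes with $[p_t]_Q>\ep\Theta$.
By (\ref{peaks}), there are $O(n)$ of them.
If the threshold satisfies $\tau\ge\ep\Theta$, then $\Pi_\Delta(p_t)$ is supported in $\mathcal S$.
Otherwise $\Pi_\Delta(p_t)\ge(p_t-\ep\Theta)_+$.
In both cases $\Pi_\Delta(p_t)$ gives mass $\gtrsim1$ to $\mathcal S$.
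Since $h=o(1/N)$, the $\ep'/N$-neighborhood of $\mathcal S$ has $P_*$-mass $O(\ep'^d)$ for any fixed $\ep'>0$.
For small $\ep'$, a fixed amount of mass must therefore move by at least $\ep'/N$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:one}]
Take $\rho_0=\ru$, or a realization of $\rho_\kappa$ for which the conclusions of Lemmas \ref{lem:leak} and \ref{lem:res} hold.
Use the target of Lemma \ref{lem:early}.
For $t\in[0,T_2]\setminus\mathcal T_n$, Lemmas \ref{lem:transport}--\ref{lem:middle} give $\Err_q(t)\ge n^{-\beta/q-150/d}$.
For $t\ge T_2$, Lemma \ref{lem:late} gives the larger bound $\Err_q(t)\ge\Err_1(t)\gtrsim n^{-1/d}$.
The set $\mathcal T_n$ is empty for (\ref{two}), and Lemma \ref{lem:res} describes it for (\ref{one}).
\end{proof}

\subsection{Proof of failure of memorization}

\begin{proof}[Proof of Theorem \ref{thm:mem}]
Let $x_0$ be an interior sample point, with mass $m_0>0$ under $P_*^{(n)}$.
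For a function $\phi$ on $\R^d$, write $\phi^h(x)=\phi((x-x_0)/h)$.
Let $\mathcal F=\{\partial^4\varphi:\varphi\in C_c^\infty(\R^d)\}$.
This space is dense in $C_0(\R^d)$, because a finite measure that annihilates it has a continuous Fourier transform vanishing off $\{\xi_d=0\}$.

\emph{Step 1: the local form of $K$.}
Let $\mathcal M$ be the Fourier multiplier with symbol $\mathfrak m(\xi)=\pi^{-1}(2\pi)^dC_d\,|\xi|_{x_0}^{-2s}$.
For $\phi\in\mathcal F$, the product $\mathfrak m\hat\phi$ is integrable, so $\mathcal M\phi\in C_0(\R^d)$.
We claim that
\begin{equation}
\label{local}
h^{-2s}K\phi^h-(\mathcal M\phi)^h\to0\quad\text{uniformly on }\Omega\text{ as }h\to0 .
\end{equation}
Let $\phi=\partial^4\varphi$.
By (\ref{radon}) and two integrations by parts in $z$,
\begin{equation*}
h^{-2s}K\phi^h(x)=\iint\partial_z^2\big[|\theta\cdot x-z|\,\varrho(\theta,z)\big]\ \Rad\varphi\Big(\theta,\frac{z-\theta\cdot x_0}h\Big)dz\,d\theta .
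\end{equation*}
The last factor is bounded, and it vanishes unless $|z-\theta\cdot x_0|\lesssim h\|\theta\|_1$.
The second derivative is a measure in $z$ with three parts.
\begin{itemize}
\item A density of size $O(\|\theta\|_1^{-d-4})$. It contributes $O(h)$.
\item An atom at $z=0$ of size $O(\|\theta\|_1^{-d-3})$. It contributes $o(1)$ by dominated convergence, since $\theta\cdot x_0\ne0$ for almost every $\theta$.
\item An atom at $z=\theta\cdot x$ of size $2\varrho(\theta,\theta\cdot x)$. Replacing this size by $2\varrho(\theta,\theta\cdot x_0)$ costs $O(h)$. By (\ref{fourier}), the result is $(\mathcal M\phi)^h(x)$.
\end{itemize}
This proves (\ref{local}).

\emph{Step 2: the rescaled dynamics.}
Suppose that $\mu_t=p_t-P_*^{(n)}$ is bounded in total variation.
Integrating (\ref{one}) twice gives, for continuous $\psi$,
\begin{equation*}
\mu_t(\psi)=\mu_0(\psi)-\int_0^t(t-y)\,\mu_y(K\psi)\,dy-c\int_0^t(\mu_y-\mu_0)(K\psi)\,dy .
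\end{equation*}
For $t\in[0,1]$, define measures on $\R^d$ by $\mu_t^h(\phi)=\mu_{th^{-s}}(\phi^h)$.
They are uniformly bounded, and $\mu_0^h(\phi)\to-m_0\phi(0)$.
For $\phi\in\mathcal F$, (\ref{local}) shows that the term with $c$ is $O(h^s)$ and that, uniformly in $t\in[0,1]$,
\begin{equation*}
\mu_t^h(\phi)=-m_0\phi(0)-\int_0^t(t-y)\,\mu_y^h(\mathcal M\phi)\,dy+o(1).
\end{equation*}
By the Arzel\`a--Ascoli theorem and the density of $\mathcal F$, a subsequence converges in $C_0(\R^d)^*$ for every $t$.
The limits $\bar\mu_t$ are uniformly bounded measures and satisfy the same identity without the error term.
Hence, for $\xi_d\ne0$,
\begin{equation*}
\hat{\bar\mu}_t(\xi)=-m_0-\mathfrak m(\xi)\int_0^t(t-y)\,\hat{\bar\mu}_y(\xi)\,dy,\qquad\text{so}\qquad \hat{\bar\mu}_1(\xi)=-m_0\cos\sqrt{\mathfrak m(\xi)} .
\end{equation*}
This function has no limit as $\xi\to0$ along the last coordinate axis.
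But the Fourier transform of a finite measure is continuous, a contradiction.

Thus $\|p_t\|_{L^1}$ is unbounded.
It is bounded on bounded time intervals, so the Banach--Steinhaus theorem provides the function $f$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The results lead to three conclusions about the model.
\begin{itemize}
\item The qualitative message of \cite{YE} stands.
A discriminator of small complexity, together with early stopping, gives a polynomial rate in every dimension.
The correct $W_2$ exponents are $1/8$ and $1/12$.

\item On the basis of their upper bounds, Yang and E suggested that penalizing the parameters may work better than penalizing function values.
Corollary \ref{cor:sharp} proves that their two training rules are indeed separated, in every $W_q$.
The cause is weak damping, and the gap closes as $c$ grows to $n^{1/4}$.

\item The factor $1/q$ comes from regions of low density.
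It makes both training rules worse than the known minimax lower bounds for every $q>1$.
\end{itemize}

Some questions remain open.

\subsection{Fixed dimension and fixed target}

Our bounds match up to $150/d$ in the exponent, and we have not found the exact rate for a given $d$.
As in minimax theory, the hard target depends on $n$, within a fixed ball of $\HS$.
A single fixed target might be learned faster.

\subsection{Other parameter distributions}

Lemma \ref{lem:leak} uses the edges of the $\ell^1$ sphere.
For a smooth parameter distribution, the filter $1-e^{-tK}$ may be better localized, and we do not know whether two-time-scale training then beats $n^{-1/8}$ in high dimensions.
For $\rho_0=\ru$, we also do not know whether the resonant set $\mathcal T_n$ is eventually empty.
Deciding this appears to require control of the eigenvalues of $\Ku$ on a much finer scale than Weyl's law provides.

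\end{document}
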